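# How Many Labelled Images Does Perception-Based Sampled-Data Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tracking bounds for perception-based feedback optimization depend on the largest perception error over a full-dimensional training region. We determine how far this term can be improved by counting the labelled images that the loop needs. The camera is an unknown bi-Lipschitz map with distortion $\Lambda$ and unrestricted image dimension. Labels are exact, and training states are chosen before any image is seen. An unknown $d$-dimensional disturbance translates the plant and moves the optimal input. For small $\varepsilon$ and $2\le m\le c\Lambda^d$, every controller whose error bound halves every $m$ frames, down to a residual $\varepsilon$, needs at least order $\Lambda^dm^{-1}\sum_j\mathcal N(\varepsilon m^j)$ images. Here $\mathcal N$ is the covering number of the set of optimal steady states. For sampling periods of at least order $\log\Lambda$ plant time constants, we match this bound up to constants in two cases. The projected gradient controller matches it at its own rate when the disturbance spans the directions of the equilibrium set. A probing controller matches it for all sufficiently large $m$ in the range when the plant is fully actuated. Finitely many waypoints thus cost $\Theta(\log(1/\varepsilon))$ images, whereas sampling from a bounded density on $\mathbb R^n$ costs $\Omega(\varepsilon^{-n})$.

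## 1. Introduction

A controller that reads the state of a plant from images must be calibrated with images whose states are known. Such labels usually require a second, more accurate sensor and are expensive to collect. This paper asks how many are needed when the control task is to track the solution of an optimization problem.

Feedback optimization places a first-order method in a loop with a stable plant; see Colombino et al. (2020), Hauswirth et al. (2021) and, for sampled data, Belgioioso et al. (2021). Cothren et al. (2022) replace the state measurement by the output of a learned perception map and derive an input-to-state stability (ISS) bound. Its perception term is proportional to the largest estimation error on a neighborhood of the equilibrium set. For a Lipschitz model with $n$ states, gridding this neighborhood to accuracy $\varepsilon$ takes order $\varepsilon^{-n}$ images.

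We show that the number of images is governed instead by

$$
\frac{\Lambda^d}{m}\sum_{j\ge0:\ \varepsilon m^j\le1}\mathcal N(\varepsilon m^j). \tag{1}
$$

Here $\Lambda$ is the distortion of a bi-Lipschitz camera, $d$ is the dimension of the disturbance, and $m$ is the number of frames in which the error bound halves. The covering number $\mathcal N(r)$ refers only to the set of *optimal* steady states.

Theorem 1 proves that (1) is a lower bound for small $\varepsilon$ and $2\le m\le c\Lambda^d$, provided that the disturbance translates the plant and moves the optimal input. It covers all learning rules and all causal controllers, including randomized ones that know the plant, as long as the training states are chosen in advance.

Two upper bounds hold for exact labels and sampling periods of at least order $\log\Lambda$ time constants. Theorem 2 shows that the controller of Cothren et al., with a suitable training set and perception map, has the optimal dependence on $\varepsilon$. Theorem 3 attains (1) jointly in $\varepsilon$, $\Lambda$ and $m$ for fully actuated plants.

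The closest results on training data are due to Dean et al. (2020) and Dean and Recht (2021). The first paper bounds the perception error by the distance to the training set and absorbs it by a small-gain argument, an idea we use in Theorem 2. The second uses the same bi-Lipschitz model as we do. With uniform sampling and noisy labels, it obtains suboptimality $N^{-1/(p+4)}$, up to logarithms, from $N$ images of a $p$-dimensional output. Neither gives a lower bound on $N$ over all controllers. Majumdar et al. (2022) bound the performance attainable with a given sensor, and Pan et al. (2026) trade offline memory against online computation in parametric optimization. We know of no published counterpart of (1).

Several of our tools come from other fields. Meshes graded toward a set go back to Whitney (1934) and appear in control as logarithmic quantizers (Elia and Mitter, 2001). Sums of packing numbers over scales describe certified Lipschitz optimization (Bachoc et al., 2021). Our lower bound adapts the random-encoding argument of Shoup (1997), and our probes adapt the baby-step giant-step method of Shanks (1971).

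## 2. Problem Formulation

*Notation.* Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. A set is $r$-separated if its points are more than $r$ apart. An $r$-net of a set is a maximal $r$-separated subset.

We consider a plant with a Lipschitz vector field,

$$
\dot x=f(x,u,w),\qquad x\in\mathbb R^n. \tag{2}
$$

The input lies in a compact convex set $\mathcal U$. We describe the disturbance by the shift it causes in the equilibrium. It takes values in the closed unit ball $\mathcal W$ of a subspace $E\subset\mathbb R^n$ of dimension $d\ge1$, and $\nu$ denotes its Lipschitz constant in time.

**Assumption 1.** The plant has equilibria $h(u,w)=h_u(u)+w$, where $h_u$ has a continuous Jacobian $H$ with $\|H(u)\|\le\ell_h$ on $\mathcal U$. There are $K\ge1$, $a>0$ and a class-$\mathcal K$ function $\gamma$ such that, for constant $u$ and $t\ge t_0$,

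$$
\|x(t)-h(u,w(t))\|\le Ke^{-a(t-t_0)}\|x(t_0)-h(u,w(t_0))\|+\gamma(\nu).
$$

This estimate follows from the global form of the Lyapunov assumption of Cothren et al. (2022), with $K=\sqrt{d_2/d_1}$ and $a=d_3/2$ in their notation.

Let $\mathcal X_{\rm eq}=h(\mathcal U,\mathcal W)$, and let $d'\ge d$ be the dimension of its affine hull. We call the plant *fully actuated* if the input space is $E$, the set $\mathcal U$ has nonempty interior in $E$, and $h_u(u)=u$. In that case $d'=d$.

### 2.1 Generative Maps and Training Data

The state is observed through frames $\zeta_k=q(x_k)$, where $x_k=x(k\tau)$. The input $u_k$ is held on $[k\tau,(k+1)\tau)$, and $u_0$ is part of the initial condition. A *camera* is a map $q$ from $\mathbb R^n$ to a Euclidean space of any finite dimension such that

$$
\|x-x'\|\le\|q(x)-q(x')\|\le\Lambda\|x-x'\|\qquad\text{for all }x,x'. \tag{3}
$$

The camera is unknown, but $\Lambda$ is known.

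A *design of size $N$* consists of a set $T\subset\mathbb R^n$ of at most $N$ training states and a controller. The set $T$ is chosen before any image is seen. For $k\ge1$, the controller computes $u_k\in\mathcal U$ as a measurable function of the labelled images $\{(\xi,q(\xi)):\xi\in T\}$, of $u_0$, and of the frames and costs up to time $k$. Both parts may use the plant model, the family of possible costs, and a common random seed.

### 2.2 Regulation to Optimal Steady States

At time $k$, the cost is a pair $F_k=(\phi_k,\psi_k)$ from a known nonempty family $\mathcal F$. For $F=(\phi,\psi)$, define

$$
u^*(F,w)=\arg\min_{u\in\mathcal U}\ \phi(u)+\psi(h(u,w)),\qquad x^*(F,w)=h(u^*(F,w),w). \tag{4}
$$

**Assumption 2.** For all $F\in\mathcal F$ and $w\in\mathcal W$, the objective in (4) is $\mu$-strongly convex with $\ell$-Lipschitz gradient on $\mathcal U$, and $\nabla\psi$ is $\ell_x$-Lipschitz on $\mathbb R^n$.

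We take $\ell_h,\ell_x>0$. Adding the optimality conditions for $w$ and $w'$ gives

$$
\|u^*(F,w)-u^*(F,w')\|\le L\|w-w'\|,\qquad L:=\ell_h\ell_x/\mu. \tag{5}
$$

Write $w_k=w(k\tau)$, let $(u_k^*,x_k^*)$ be the optimizer for $(F_k,w_k)$, and set

$$
z_k=(x_k-x_k^*,\,u_k-u_k^*),\qquad \Delta=\sup_{k\ge1}\|u_k^*-u_{k-1}^*\|.
$$

The set of optimal steady states is

$$
\mathcal S=\{x^*(F,w):F\in\mathcal F,\ w\in\mathcal W\}.
$$

Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover $\mathcal S$. For $b\ge2$ and $0<\varepsilon\le1$, put

$$
\mathcal E_b(\varepsilon)=\sum_{j\ge0:\ \varepsilon b^j\le1}\mathcal N(\varepsilon b^j).
$$

A design is *$(\Gamma,m,\varepsilon)$-accurate* if, for each camera, constant cost, constant disturbance and initial condition, with probability at least $3/4$,

$$
\|z_k\|\le\Gamma\,2^{-k/m}\|z_0\|+\varepsilon\qquad\text{for all }k\ge0. \tag{6}
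$$

An exponential ISS bound reduces to (6) when the cost and the disturbance are constant.

**Problem 1 (Smallest training set).** Determine the least size $N^*(\Gamma,m,\varepsilon)$ of a $(\Gamma,m,\varepsilon)$-accurate design.

Only the lower bound needs the next assumption.

**Assumption 3.** (i) The vector field has the form $f(x,u,w)=f_0(x-w,u)$. (ii) There is $\sigma>0$ such that each $F\in\mathcal F$ admits a unit vector $\bar e\in E$ with

$$
\|u^*(F,w+t\bar e)-u^*(F,w)\|\ge\sigma|t|\qquad\text{whenever }w,\ w+t\bar e\in\mathcal W.
$$

**Remark 1 (Role of the disturbance).** Every stable linear plant $\dot x=Ax+B_uu+B_w\tilde w$ has the form (i), with $w=-A^{-1}B_w\tilde w$. Part (ii) holds, for example, when $u^*$ is affine in $w$ with linear part of norm at least $\sigma$. Some such condition is necessary, since an optimal input that does not depend on $w$ can be applied without a camera.

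Constants $c,C$ may depend on the plant, on $\mathcal U$, and on the constants in the assumptions. They do not otherwise depend on $\mathcal F$, and they never depend on $\varepsilon$, $m$, $\Lambda$, $\tau$ or the image dimension.

## 3. Regulation with Graded Training Sets

Both of our designs use training sets that are fine near $\mathcal S$ and coarse away from it. Fix $b\ge2$ and $\lambda,\varepsilon\in(0,1]$. Let

$$
r_j=\varepsilon b^j,\qquad \bar r=4(1+\operatorname{diam}\mathcal X_{\rm eq}),
$$

and let $J$ be the first index with $r_J\ge\bar r$. In the affine hull of $\mathcal X_{\rm eq}$, choose a cubic lattice $Z_j$ whose cells have diameter $\lambda r_j$. Take the points

$$
\bigcup_{j=0}^{J}\{\xi\in Z_j:\operatorname{dist}(\xi,\mathcal S)\le2r_j\} \tag{7}
$$

and replace each by a nearest point of $\mathcal X_{\rm eq}$. We call the result $T(b,\lambda,\varepsilon)$. All of its images can be taken at steady states.

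The perception map is the nearest-neighbor classifier $\hat p(\zeta)\in\arg\min_{\xi\in T}\|\zeta-q(\xi)\|$. We call the minimum value the *score* of $\zeta$. By (3),

$$
\|\hat p(q(x))-x\|\le\operatorname{score}(q(x))\le\Lambda\operatorname{dist}(x,T). \tag{8}
$$

The first controller is that of Cothren et al. (2022):

$$
u_k=\Pi_{\mathcal U}\Big\{u_{k-1}-\eta\big[\nabla\phi_k(u_{k-1})+H(u_{k-1})^\top\nabla\psi_k(\hat p(\zeta_k))\big]\Big\}. \tag{9}
$$

The second controller, for fully actuated plants, works with a sparser training set. It moves the plant until a frame nearly coincides with a labelled image, and then estimates the disturbance from that frame.

Choose $\kappa\in(0,1/2]$ such that $\mathcal U\cap B(u,r)$ contains a ball of $E$ of radius $2\kappa r$ whenever $u\in\mathcal U$ and $0<r\le\bar r$. This is possible because the intersection contains $u+(r/\bar r)(\mathcal U-u)$. Let $Y_j$ be a closed cell of $Z_j$, translated to have a vertex at the origin.

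---

**Algorithm 1: Regulation by probing**

*Training.* Given $2\le b\le\kappa\Lambda$, label $T=T(b,b/\Lambda,\varepsilon)$. Set $\theta=\min\{1,1/(16L)\}$.

*Control.* Start with $u^\circ=u_0$ and repeat the following epoch. Let $F$ be the cost at the start of the epoch.

1. Apply $u^\circ$ for one period and store the resulting frame. Let $D$ be its score, and set $\rho=\max\{\varepsilon,D/b^2\}$.
2. While $D>\theta\rho$ and $\rho\le\bar r$, make the following pass.
   - Choose $j$ with $r_j\le\rho<br_j$, and set $D'=\min\{D/2,\,br_j\}$.
   - Let $u'$ range over a $\kappa r_j$-net of $B(u^\circ,2\rho)\cap E$, and let $u''$ range over a $D'/(2\Lambda)$-net of $Y_j$. Apply each probe $u'+u''$ that lies in $\mathcal U$ for one period.
   - If a resulting frame has score at most $D'$, the pass *succeeds*: store that frame and set $D\leftarrow D'$. Otherwise set $\rho\leftarrow2\rho$.
3. Let $\zeta$ be the last stored frame and $u$ the input that preceded it. Set $\hat w=\Pi_{\mathcal W}(\hat p(\zeta)-u)$ and $u^\circ\leftarrow u^*(F,\hat w)$.

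---

The controller does not know the size of its current error, yet (6) forbids probes much larger than that error. This is why Step 2 searches over the amplitude $\rho$ and the resolution $D$ together.

## 4. Sample Complexity and Tracking Analysis

Our main result applies to every design and every sampling period. All proofs are in the Appendix.

**Theorem 1 (Lower bound).** *Let Assumptions 1–3 hold and fix $\Gamma\ge1$. There is $c>0$, depending also on $\Gamma$, such that for all $\tau>0$, $0<\varepsilon\le c$ and $2\le m\le c\Lambda^d$,*

$$
N^*(\Gamma,m,\varepsilon)\ge c\,\frac{\Lambda^d}{m}\,\mathcal E_m(\varepsilon). \tag{10}
$$

*In the same range, if an accurate design draws each of its $N$ training states from a density on $\mathbb R^n$ bounded by $p_{\max}$, then*

$$
N\ge\frac{c}{p_{\max}}\,\frac{\Lambda^d}{m}\,\varepsilon^{-n}. \tag{11}
$$

The cameras in the proof are pixel arrays whose wiring is unknown. The plant starts at an equilibrium, so the theorem also applies to guarantees that are local around $\mathcal X_{\rm eq}$. By (11), no controller in this range improves on the order $\varepsilon^{-n}$ if the training region is sampled uniformly. A better choice of training states does improve on it, without any change to (9).

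**Theorem 2 (Gradient controller).** *Let Assumptions 1–2 hold and fix $\eta\in(0,2\mu/\ell^2)$. There is $C\ge2$, depending also on $\eta$, with the following property. For $0<\varepsilon\le1$ and $\tau\ge a^{-1}\log(C\Lambda)$, there is $T\subset\mathcal X_{\rm eq}$ with*

$$
|T|\le C\Lambda^{d'}\mathcal E_2(\varepsilon)
$$

*such that, for every camera, cost sequence, disturbance and initial condition, the controller (9) gives*

$$
\|z_k\|\le C\,2^{-k/C}\|z_0\|+\varepsilon+C\big(\Delta+\Lambda\gamma(\nu)\big). \tag{12}
$$

Under Assumption 3, apply Theorem 1 with $\Gamma=m=C$ and use Lemma 1 of the Appendix. For large $\Lambda$ and small $\varepsilon$, every design with the guarantee (12) needs at least order $\Lambda^d\mathcal E_2(\varepsilon)$ images. Hence (9) is optimal in its dependence on $\varepsilon$ and $\mathcal S$, and also on $\Lambda$ when $d'=d$.

The bound (12) cannot be obtained from a uniform estimate of the perception error. The map $\hat p$ takes values in $\mathcal X_{\rm eq}$, so its largest error on a neighborhood of radius $r_{\rm tr}$ is at least $r_{\rm tr}$, however small $\varepsilon$ is.

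**Remark 2 (Neural networks).** An $L_p$-Lipschitz network that fits the training data exactly has error at most $(1+L_p\Lambda)\operatorname{dist}(x,T)$. The proof of Theorem 2 uses only an estimate of this form. It therefore covers such networks, with $1+L_p\Lambda$ in place of $\Lambda$.

**Theorem 3 (Probing controller).** *Let Assumptions 1–2 hold for a fully actuated plant. There is $C$ such that, whenever*

$$
0<\varepsilon\le1,\qquad C\le m\le\Lambda^d/C,\qquad \tau\ge a^{-1}\log(C\Lambda),
$$

*Algorithm 1 with suitable parameters uses at most $C\Lambda^dm^{-1}\mathcal E_m(\varepsilon)$ labelled images. For every camera, cost sequence, disturbance and initial condition, it gives*

$$
\|z_k\|\le C\,2^{-k/m}\|z_0\|+\varepsilon+C\big(m\Delta+\Lambda\gamma(\nu)+\Lambda m\tau\nu\big). \tag{13}
$$

Combining Theorem 1 with the case $\Delta=\nu=0$ of (13) solves Problem 1 up to constants for these plants.

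**Corollary 1.** *Let Assumptions 1–3 hold for a fully actuated plant, and fix a sufficiently large $\Gamma$. There is $C$ such that, for $0<\varepsilon\le1/C$, $C\le m\le\Lambda^d/C$ and $\tau\ge a^{-1}\log(C\Lambda)$,*

$$
\frac1C\,\frac{\Lambda^d}{m}\,\mathcal E_m(\varepsilon)\le N^*(\Gamma,m,\varepsilon)\le C\,\frac{\Lambda^d}{m}\,\mathcal E_m(\varepsilon).
$$

A slower loop saves labels in two ways. Probes fill the gaps in a lattice, which gives the factor $1/m$. One lattice then serves order $\log m$ consecutive dyadic scales, which replaces $\mathcal E_2$ by $\mathcal E_m$. Theorem 1 shows that no further saving is possible beyond a constant factor.

**Remark 3 (Scope).** The upper bounds need a longer sampling period than the condition $\tau>a^{-1}\log K$ of Cothren et al. (2022), by $\log\Lambda+O(1)$ time constants. The cameras in the lower bound have $O(\Lambda^n)$ pixels, and prior knowledge beyond (3) may reduce the number of labels. We have not optimized the dependence of the constants on $n$.

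## 5. Application to Waypoint Tracking

Consider a linear, obstacle-free version of the driving task of Cothren et al. (2022). Let $E\subset\mathbb R^n$ be the plane of positions, and let

$$
\dot x=A(x-u-w),\qquad \mathcal U=B(0,2)\cap E,
$$

with $A$ Hurwitz. The costs are $\phi=0$ and $\psi(x)=\frac12\|x-s\|^2$, where the waypoint $s$ ranges over a given subset of the unit disk.

Then $u^*=s-w$ and $x^*=s$, so $\mathcal S$ is the set of waypoints. The plant is fully actuated, and Assumptions 1–3 hold with $\gamma(\nu)=K\nu/a$ and $\sigma=1$. In the range of Corollary 1, we obtain the following orders, with constants that now depend on the waypoint set.

| Possible waypoints | Order of $\mathcal N(r)$ | Order of $N^*$ |
|---|---|---|
| Finitely many checkpoints | $1$ | $\dfrac{\Lambda^2}{m}\Big(1+\dfrac{\log(1/\varepsilon)}{\log m}\Big)$ |
| The centerline of a road | $r^{-1}$ | $\dfrac{\Lambda^2}{m\,\varepsilon}$ |
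| A planar region | $r^{-2}$ | $\dfrac{\Lambda^2}{m\,\varepsilon^2}$ |

Fix $m$ and $\Lambda$. For finitely many checkpoints, the best residual decreases exponentially with the number $N$ of labelled images. With uniform sampling of the state space, (11) limits it to order $N^{-1/n}$, even for a single checkpoint.

## 6. Conclusion

For bi-Lipschitz cameras and training states chosen in advance, we proved a lower bound on the number of labelled images that applies to every controller. With exact labels and sufficiently long sampling periods, the gradient controller has the optimal dependence on accuracy. For fully actuated plants, probing also attains the optimal trade-off between labels and convergence rate in the range of Corollary 1. Noisy labels, adaptively chosen training states, and the corresponding trade-off for underactuated plants are not settled here.

## Appendix A. Proofs

Symbols introduced within a proof are local to it.

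### A.1 Covering estimates

**Lemma 1.** *Let $b,b'\ge2$, $0<\varepsilon\le1$ and $A\ge1$, and let $l$ be an integer with $b'\le b^l$. Then*

$$
\mathcal N(r/A)\le(3A)^n\mathcal N(r),\qquad
\mathcal E_b(\varepsilon/A)\le(3A)^n(2+\log_2A)\,\mathcal E_b(\varepsilon),\qquad
\mathcal E_b(\varepsilon)\le l\,\mathcal E_{b'}(\varepsilon).
$$

*Proof.* A ball of radius $r$ is covered by at most $(1+2A)^n$ balls of radius $r/A$, which gives the first inequality. Apply it to the terms of $\mathcal E_b(\varepsilon/A)$ with $\varepsilon b^j\le1$. At most $1+\log_2A$ terms remain, each at most $(3A)^n\mathcal N(\varepsilon)$. This gives the second inequality. The third follows from $b^j\ge(b')^{\lfloor j/l\rfloor}$ and the monotonicity of $\mathcal N$. ∎

**Lemma 2.** *The set $T=T(b,\lambda,\varepsilon)$ satisfies $|T|\le C\lambda^{-d'}\mathcal E_b(\varepsilon)$ and*

$$
\operatorname{dist}(x,T)\le\lambda b\,\big(\operatorname{dist}(x,\mathcal S)+\varepsilon\big)\qquad\text{for all }x\in\mathcal X_{\rm eq}.
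$$

*Proof.* Level $j$ of (7) is covered by $\mathcal N(r_j)$ balls of radius $3r_j$. Each contains at most $C\lambda^{-d'}$ points of $Z_j$. At most $2+\log_2\bar r$ levels have $r_j>1$, and for these $\mathcal N(r_j)\le\mathcal N(\varepsilon)$. This proves the size bound.

Given $x\in\mathcal X_{\rm eq}$, take the least $j$ with $r_j\ge\operatorname{dist}(x,\mathcal S)$. Then $j\le J$ and $r_j\le b(\operatorname{dist}(x,\mathcal S)+\varepsilon)$. A point of $Z_j$ lies within $\lambda r_j/2$ of $x$ and belongs to (7). Its replacement in $\mathcal X_{\rm eq}$ lies within $\lambda r_j$ of $x$. ∎

### A.2 Proof of Theorem 1

Part 1 shows that, near each optimal state and at each scale, the plant must pass very close to a training state. Part 2 shows that different scales need different training states.

Fix an accurate design of size $N$, and define

$$
L_1=(1+\ell_h)L,\qquad R=(\Gamma+1)L_1+2,\qquad \beta=2^{n+2},\qquad \sigma_1=\frac{\sigma}{32\sqrt d}.
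$$

Let $c_0=\max\{1,2/\sigma_1\}$. Choose $c_1\ge1$ with $\Gamma L_12^{-c_1}\le\sigma_1/2$, and let $M=\lceil c_1m\rceil$. We take $c\le1/c_0$, so that $c_0\varepsilon\le1$.

In Part 1, fix $s=x^*(F,w^\circ)\in\mathcal S$ and $r\in[c_0\varepsilon,1]$, and set

$$
\rho=Rr,\qquad \delta=\beta^2\sqrt n\,\rho/\Lambda.
$$

Since $2\le c\Lambda^d$, a small $c$ ensures that $\delta\le r/(8\sqrt n)$. Choose orthonormal coordinates in which $E=\mathbb R^d\times\{0\}$ and the vector $\bar e$ of Assumption 3 is the first axis.

*(Part 1.a: Disturbances)* The ball of $E$ with center $(1-r/2)w^\circ$ and radius $r/2$ lies in $\mathcal W\cap B(w^\circ,r)$. It contains a cubic array $\Omega\subset\delta\mathbb Z^n\cap E$ of $Q^d$ points, where

$$
Q=\Big\lfloor\frac{r}{\sqrt d\,\delta}\Big\rfloor\ge\max\Big\{8,\ \frac{r}{2\sqrt d\,\delta}\Big\}.
$$

For $w\in\Omega$, use the cost $F$ and the initial condition $u_0=u^*(F,w^\circ)$, $x_0=h_u(u_0)+w$. Then $\|x_0-s\|\le r$, and (5) gives $\|z_0\|\le L_1r$. Since $\|x_k-s\|\le\|z_k\|+\|z_0\|+r$, the bound (6) implies

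$$
\|x_k-s\|\le\rho\quad\text{for all }k,\qquad \|u_M-u^*(F,w)\|\le\sigma_1r. \tag{A.1}
$$

Fix any $u$. On a line parallel to $\bar e$, the points $w\in\Omega$ with $\|u-u^*(F,w)\|\le\sigma_1r$ lie within $2\sigma_1r/\sigma$ of one another. There are at most $2\sigma_1r/(\sigma\delta)+1\le Q/8+1\le Q/4$ of them. Thus, for $w$ uniform on $\Omega$,

$$
\mathbb P\big(\|u-u^*(F,w)\|\le\sigma_1r\big)\le\tfrac14. \tag{A.2}
$$

*(Part 1.b: Cameras)* Define

$$
\varphi(x)=\prod_{i=1}^n\big(1-|x_i|/\delta\big)_+,\qquad
\chi(x)=\min\big\{1,(2-\|x-s\|/\rho)_+\big\},
$$

where $x_i$ denotes a coordinate. We say that $x$ *lights* $g\in\delta\mathbb Z^n$ if $\varphi(x-g)>0$. Each $x$ lights at most $2^n$ lattice points, all within $\sqrt n\delta$ of $x$. Multilinear interpolation reproduces affine functions, so

$$
\sum_{g\in\delta\mathbb Z^n}\varphi(x-g)(g-s)=x-s.
$$

Let $G=\delta\mathbb Z^n\cap B(s,3\rho)$. If $\chi(x)>0$, then every point lit by $x$ belongs to $G$. For an injection $\pi:G\to\{1,\dots,P\}$, define

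$$
q_\pi(x)=\beta\Big(x-\chi(x)(x-s),\ \ \rho\,\chi(x)\sum_{g\in G}\varphi(x-g)\,\mathbf e_{\pi(g)}\Big)\in\mathbb R^n\times\mathbb R^P,
$$

where the $\mathbf e_i$ are the standard basis vectors.

To check (3), write $q_\pi=(q^1,q^2)$. The interpolation identity gives

$$
\beta x=q^1(x)+\sum_{g\in G}q^2_{\pi(g)}(x)\,\frac{g-s}{\rho}.
$$

The vector $q^2(x)-q^2(x')$ has at most $2^{n+1}\le4^n$ nonzero entries. By the Cauchy–Schwarz inequality,

$$
\beta\|x-x'\|\le(1+3\cdot2^n)\|q_\pi(x)-q_\pi(x')\|\le\beta\|q_\pi(x)-q_\pi(x')\|.
$$

For the upper bound, $x-\chi(x)(x-s)$ is $4$-Lipschitz, and each $\rho\chi(x)\varphi(x-g)$ is $(1+\sqrt n\rho/\delta)$-Lipschitz. The same count of nonzero entries bounds the Lipschitz constant of $q_\pi$ by

$$
\beta\big(4+2^n(1+\sqrt n\rho/\delta)\big)\le\beta^2\sqrt n\,\rho/\delta=\Lambda.
$$

Hence every $q_\pi$ is a camera.

*(Part 1.c: Coupling)* Let $G'=\{g-w:g\in G,\ w\in\Omega\}$ and take $P\ge|G|+|G'|$. A single $P=O(\Lambda^n)$ serves for all $s$ and $r$. Draw three independent objects:

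- the seed of the design, which determines $T$;
- a uniform $w\in\Omega$;
- a uniform injection of the disjoint union $G\sqcup G'$ into $\{1,\dots,P\}$, with restrictions $\pi$ and $\pi'$.

Let $G_T\subset G$ consist of the points lit by some training state. Define

$$
\tilde\pi(g)=\begin{cases}\pi(g),&g\in G_T,\\ \pi'(g-w),&g\in G\setminus G_T.\end{cases}
$$

Given the seed and $w$, this is a uniform injection composed with a fixed injection $G\to G\sqcup G'$. It is therefore uniform, and the seed, $w$ and $\tilde\pi$ are independent. Consequently the *real run*, with camera $q_{\tilde\pi}$ and the instance of Part 1.a, satisfies (A.1) with probability at least $3/4$. Its training images equal $q_\pi(\xi)$, $\xi\in T$.

Now define a *fictitious run* with the same seed, training images, cost and $u_0$. Its state solves $\dot{\bar x}=f_0(\bar x,\bar u)$ with $\bar x(0)=h_u(u_0)$. The controller computes the inputs $\bar u_k$ from the frames

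$$
\bar\zeta_k=\beta\Big(s,\ \rho\sum_{g\in G'}\varphi(\bar x_k-g)\,\mathbf e_{\pi'(g)}\Big).
$$

If the controller is undefined on such a history, extend it by a constant. This run depends only on the seed, $\pi$ and $\pi'$, so it is independent of $w$.

Let $\mathcal H$ be the event that, for some $0\le k\le M$,

$$
\|\bar x_k+w-s\|\le\rho\qquad\text{and}\qquad\operatorname{dist}(\bar x_k+w,T)\le2\sqrt n\,\delta.
$$

Suppose that the real run satisfies (A.1) and that $\mathcal H$ does not occur. We show by induction that the two runs have the same frames and inputs up to time $M$.

If they agree before time $k$, then Assumption 3(i) gives $x_k=\bar x_k+w$. By (A.1), $\|x_k-s\|\le\rho$, so $\chi(x_k)=1$. Since $\mathcal H$ fails, $\operatorname{dist}(x_k,T)>2\sqrt n\delta$, so $x_k$ lights no point of $G_T$. Because $w$ is a lattice vector, $x_k$ lights $g$ exactly when $\bar x_k$ lights $g-w$. Hence $q_{\tilde\pi}(x_k)=\bar\zeta_k$ and $u_k=\bar u_k$.

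It follows that $\|\bar u_M-u^*(F,w)\|\le\sigma_1r$. By independence and (A.2), this event has probability at most $1/4$. Therefore

$$
\mathbb P(\mathcal H)\ge\tfrac12. \tag{A.3}
$$

*(Part 2: Counting across scales)* Let $b=m^l$, where the integer $l\ge3$ is chosen below. Set $r_j=c_0\varepsilon b^j$, and let $J$ be the last index with $r_J\le1$. Put $\delta_j=2n\beta^2Rr_j/\Lambda$, which is the value of $2\sqrt n\delta$ at $r=r_j$.

Choose nested sets

$$
T_{J+1}\subset T_J\subset\dots\subset T_0\subset T
$$

such that $T_j$ is a $\delta_j$-net of $T$. They are built greedily, starting from the coarsest, and do not depend on $s$.

Apply Part 1 with any $s\in\mathcal S$ and $r=r_j$, $j\le J$. On $\mathcal H$, there are $k\le M$ and $\xi\in T_j\cap B(s,2Rr_j)$ such that

$$
\|\bar x_k+w-\xi\|\le2\delta_j. \tag{A.4}
$$

Condition on the seed, $\pi$ and $\pi'$. For each pair $(k,\xi)$, the probability of (A.4) is at most $(8\sqrt n+1)^d/Q^d\le C\Lambda^{-d}$.

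Next, fix $k$ and consider the points $\xi\in T_{j+1}$ for which (A.4) holds for some $w\in\Omega$. Choose one such $w$ for each $\xi$. The chosen disturbances are more than $(b-4)\delta_j\ge b\delta$ apart and lie in a $d$-dimensional ball of radius $r_j/2$. Their number is at most

$$
\big(1+r_j/(b\delta)\big)^d\le(1+\Lambda/b)^d.
$$

Since $M+1\le Cm$, the union bound and (A.3) give

$$
\frac12\le\frac{C_1m}{\Lambda^d}\Big(\mathbb E\big|(T_j\setminus T_{j+1})\cap B(s,2Rr_j)\big|+1+\frac{\Lambda^d}{b^d}\Big),
$$

where $C_1$ does not depend on $l$ or $c$. Choose $l$ with $C_12^{1-l}\le1/8$, so that $C_1m/b^d\le1/8$. Take $c\le1/(8C_1)$, so that $C_1m/\Lambda^d\le1/8$. Then

$$
\mathbb E\big|(T_j\setminus T_{j+1})\cap B(s,2Rr_j)\big|\ge\frac{\Lambda^d}{4C_1m}. \tag{A.5}
$$

Sum (A.5) over the points $s$ of a $4Rr_j$-net of $\mathcal S$. The balls are disjoint, and their number is at least $\mathcal N(4Rr_j)\ge(12R)^{-n}\mathcal N(r_j)$. The sets $T_j\setminus T_{j+1}$ are also disjoint, so

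$$
N\ge\frac{(12R)^{-n}}{4C_1}\,\frac{\Lambda^d}{m}\,\mathcal E_b(c_0\varepsilon).
$$

Lemma 1 gives $\mathcal E_m(\varepsilon)\le C\mathcal E_m(c_0\varepsilon)\le Cl\,\mathcal E_b(c_0\varepsilon)$, which proves (10).

Under the density hypothesis, the left side of (A.5) for $j=0$ is at most $Np_{\max}\operatorname{vol}B(s,2Rc_0\varepsilon)$. This proves (11). ∎

### A.3 Proof of Theorem 2

In this proof and the next, let $c_\tau=Ke^{-a\tau}$ and

$$
y_k=\|u_k-u_k^*\|,\qquad v_k=\|x_k-h(u_k,w_k)\|,\qquad e_k=\|x_k-h(u_{k-1},w_k)\|.
$$

Assumption 1 gives

$$
e_k\le c_\tau v_{k-1}+\gamma(\nu),\qquad v_k\le e_k+\ell_h\|u_k-u_{k-1}\|. \tag{A.6}
$$

The quantities $v_k$ and $\|x_k-x_k^*\|$ differ by at most $\ell_hy_k$. For fixed $\alpha>0$, the function $V_k=y_k+\alpha v_k$ is therefore within constant factors of $\|z_k\|$. The condition on $\tau$ makes $\Lambda c_\tau$ smaller than any prescribed constant once $C$ is large enough.

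*(Part 1: Input error)* Put $c_P=\sqrt{1-\eta(2\mu-\eta\ell^2)}<1$ and $\ell_\eta=\eta\ell_h\ell_x$. Choose $\vartheta\in(0,1]$ with $\ell_\eta\ell_h\vartheta\le(1-c_P)/2$. Let $T=T(2,\vartheta/(2\Lambda),\varepsilon)$, which has the required size by Lemma 2.

The equilibrium $h_k=h(u_{k-1},w_k)$ lies within $\ell_h(y_{k-1}+\Delta)$ of $x_k^*\in\mathcal S$. By (8) and Lemma 2,

$$
\|\hat p(\zeta_k)-h_k\|\le e_k+\Lambda\big(e_k+\operatorname{dist}(h_k,T)\big)\le2\Lambda e_k+\vartheta\ell_h(y_{k-1}+\Delta)+\varepsilon.
$$

With $h_k$ in place of $\hat p(\zeta_k)$, the update (9) is the exact projected gradient step. By Assumption 2, this step is a $c_P$-contraction with fixed point $u_k^*$. The update is also $\ell_\eta$-Lipschitz in the state estimate. With $c_1=(1+c_P)/2$, we obtain

$$
y_k\le c_1(y_{k-1}+\Delta)+2\ell_\eta\Lambda e_k+\ell_\eta\varepsilon. \tag{A.7}
$$

*(Part 2: Interconnection)* Let $\alpha=(1-c_1)/(4\ell_h)$ and $c_2=(1+c_1)/2<1$. By (A.6), $v_k\le e_k+\ell_h(y_k+y_{k-1}+\Delta)$. Combining this with (A.7) gives

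$$
V_k\le c_2(y_{k-1}+\Delta)+(4\ell_\eta+\alpha)\Lambda e_k+2\ell_\eta\varepsilon.
$$

If $(4\ell_\eta+\alpha)\Lambda c_\tau\le\alpha c_2$, then the first inequality in (A.6) yields

$$
V_k\le c_2V_{k-1}+C\big(\varepsilon+\Delta+\Lambda\gamma(\nu)\big).
$$

Iteration proves (12) with a residual $C'\varepsilon$, where $C'\ge1$ is a constant. Run the construction with $\varepsilon/C'$ instead. By Lemma 1, the size bound changes only by a constant factor. ∎

### A.4 Proof of Theorem 3

Here we may take $\ell_h=1$ in (A.6).

*(Part 1.a: Length of an epoch)* The cell $Y_j$ has diameter $br_j/\Lambda\le\kappa r_j$. All probes of a pass therefore lie within $3\rho$ of $u^\circ$, and their number is at most

$$
C\Big(\frac{\rho}{r_j}\Big)^d\Big(\frac{br_j}{D'}\Big)^d
\le Cb^d\Big[\Big(\frac{2\rho}{D}\Big)^d+\Big(\frac{\rho}{br_j}\Big)^d\mathbf 1\{2br_j<D\}\Big]. \tag{A.8}
$$

The ratio $\rho/D$ at least doubles after each pass and is below $1/\theta$ at the start of each pass. The loop thus terminates, and the first terms in the brackets sum to at most $2(2/\theta)^d$.

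After a success, $D\le br_j$. Since $D$ never increases and $j$ never decreases, the indicator vanishes from then on. Up to and including the first successful pass, $D$ has its initial value $D_1$, and $\rho$ doubles between passes. A nonzero indicator then requires

$$
D_1/b^2\le\rho<br_j<D_1.
$$

At most two indices $j$ satisfy this. For each of them, the second terms in the brackets form a geometric progression with sum at most $2$.

Every epoch therefore lasts at most $C_2b^d$ periods, for a constant $C_2\ge1$, whatever frames arrive. Choose $b=(m/C_2)^{1/d}$. The assumed range of $m$ ensures that $2\le b\le\kappa\Lambda$.

*(Part 1.b: Transients)* Consider an epoch that starts at $k_0$, with $u_{k_0}=u^\circ$. The next one starts at some $k_1\le k_0+m$. Write

$$
y=y_{k_0},\qquad w^\circ=w_{k_0},\qquad \omega=c_\tau v_{k_0}+2\gamma(\nu)+m\tau\nu.
$$

Assume that $\Lambda c_\tau\le\theta/96$. The amplitude $\rho$ never decreases within the epoch, and consecutive inputs differ by at most $6\rho$. Induction in (A.6), using $c_\tau\le1/2$, gives

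$$
e_k\le c_\tau v_{k_0}+2\gamma(\nu)+12c_\tau\rho,\qquad k_0<k\le k_1.
$$

Here $\rho$ is the amplitude at which $u_{k-1}$ was chosen, and the last term is absent for $k=k_0+1$. Since $\|w_k-w^\circ\|\le m\tau\nu$,

$$
\max\big\{e_k,\ \|x_k-u_{k-1}-w^\circ\|\big\}\le\omega+\frac{\theta\rho}{8\Lambda}. \tag{A.9}
$$

*(Part 1.c: Amplitude)* We claim that a pass succeeds whenever $\rho\ge\max\{y,\,8\Lambda\omega/\theta\}$.

The set $\mathcal U\cap B(u_{k_0}^*,r_j)$ contains a ball of $E$ of radius $2\kappa r_j$, whose center lies in $B(u^\circ,2\rho)$. Some net point $u'$ lies within $\kappa r_j$ of this center, so

$$
u'+Y_j\subset\mathcal U\cap B(u_{k_0}^*,r_j).
$$

The translated cell $u'+Y_j+w^\circ$ contains a point $\xi\in Z_j$. This point lies in $\mathcal X_{\rm eq}$ and within $r_j$ of $x_{k_0}^*\in\mathcal S$. Also $j\le J$, because $r_j\le\bar r$. Hence $\xi\in T$.

Some probe $u$ thus satisfies $\|u+w^\circ-\xi\|\le D'/(2\Lambda)$. By (8) and (A.9), its frame has score at most

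$$
D'/2+\Lambda\omega+\theta\rho/8\le D'/2+\theta\rho/4\le D'.
$$

The last step uses $D>\theta\rho$ and $br_j>\rho$. This proves the claim.

By (8) and Lemma 2, the initial score satisfies $D_1\le\Lambda\omega+b^2(y+\varepsilon)$. The initial amplitude is therefore at most $y+\varepsilon+\Lambda\omega$. The amplitude doubles only after a failure, so throughout the epoch

$$
\rho\le2(y+\varepsilon)+16\Lambda\omega/\theta. \tag{A.10}
$$

*(Part 1.d: Disturbance estimate)* If the loop ends with $D\le\theta\rho$, then (8) and (A.9) give $\|\hat w-w^\circ\|\le2\theta\rho+\omega$.

Otherwise it ends with $\rho>\bar r$. Since $2(y+\varepsilon)\le\bar r/2$, inequality (A.10) then gives $16\Lambda\omega/\theta\ge\bar r/2\ge2\ge\|\hat w-w^\circ\|$. In both cases,

$$
\|\hat w-w^\circ\|\le4\theta(y+\varepsilon)+33\Lambda\omega/\theta. \tag{A.11}
$$

*(Part 2: Convergence and size)* By (5), (A.6) and (A.9), with $\rho$ the final amplitude,

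$$
y_{k_1}\le L\|\hat w-w^\circ\|+m\Delta,\qquad
v_{k_1}\le\omega+4\rho+y+L\|\hat w-w^\circ\|.
$$

Use (A.10), (A.11) and $4L\theta\le1/4$. With $C_3=65+33L$, we obtain

$$
y_{k_1}\le\tfrac14(y+\varepsilon)+33L\Lambda\omega/\theta+m\Delta,\qquad
v_{k_1}\le C_3\big(y+\varepsilon+\Lambda\omega/\theta\big).
$$

Set $\alpha=1/(4C_3)$, and require also that $(33L+1)\Lambda c_\tau/\theta\le\alpha/2$. Then

$$
V_{k_1}\le\tfrac12V_{k_0}+C\,\Xi,\qquad \Xi:=\varepsilon+m\Delta+\Lambda\gamma(\nu)+\Lambda m\tau\nu.
$$

For $k_0<k<k_1$, we have $y_k\le y+3\rho+m\Delta$ and $v_k\le\omega+7\rho$. By (A.10), $V_k\le C(V_{k_0}+\Xi)$. At least $\lfloor k/m\rfloor$ epochs are complete at time $k$, so

$$
\|z_k\|\le C\,2^{-k/m}\|z_0\|+C\,\Xi.
$$

Finally, $m=C_2b^d\le b^l$ with $l=d+\lceil\log_2C_2\rceil$. Lemmas 1 and 2 give

$$
|T|\le C(\Lambda/b)^d\,\mathcal E_b(\varepsilon)\le C\,\frac{\Lambda^d}{m}\,\mathcal E_m(\varepsilon).
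$$

Dividing $\varepsilon$ by a constant, as at the end of Section A.3, yields (13) with the stated number of labelled images. ∎
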